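# Uniform Error Rates for Approximate Kernel Embeddings of Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features allow fast learning on probability distributions with kernels built from the total variation, Hellinger and Jensen–Shannon distances. The existing guarantee covers a pair of densities fixed in advance. We ask whether one draw of the features is accurate on a whole Hölder class at once. For $\beta$-Hölder densities on $[0,1]^\ell$, $D$ random Fourier features of the exact kernel have uniform error of order $D^{-1/2}$ when $\beta>\ell$ (total variation) or $\beta>\ell/2$ (Hellinger and Jensen–Shannon). At or below these thresholds they fail for every $D$: an arbitrarily small perturbation within the class can imitate any feature vector. Smoothing the inputs repairs this at a price, which we determine up to constant factors for the best possible preprocessing. At the thresholds, the price involves the logarithmic factors of optimal matching theory. Finally, we construct unbiased features that reach $D^{-1/2}$ as soon as $\beta$ exceeds half the threshold, and show that no features can do so below half.

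## Introduction

When each instance in a learning problem is a probability distribution, it is natural to compare instances with a kernel $K(p,q)=\exp(-d^2(p,q)/2\sigma^2)$, where $d^2$ is an information theoretic divergence. Sutherland, Oliva, Póczos and Schneider (2016) made such kernels scalable. They map a density $p$ to a vector $A(p)$ whose Euclidean distances approximate $d$, and then apply the random kitchen sink (RKS) embedding of Rahimi and Recht (2007). They bound the resulting error for two fixed Hölder densities.

With a union bound, this covers any dataset chosen before the features are drawn. It does not cover a density chosen afterwards. That situation arises when we optimize a learned score over distributions, fit a distribution by matching features, or face an adversary. For vector inputs these uses are protected, because the RKS guarantee is uniform over compact sets. A Hölder class is also compact, but it has infinite dimension. Is the embedding of densities uniformly accurate, and at what rate?

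The answer depends on a single ratio $\theta$, equal to $\beta/\ell$ for total variation and $2\beta/\ell$ for Hellinger and Jensen–Shannon. If $\theta>1$, uniformity costs only a constant factor. If $\theta\le1$, refining $A$ drives the uniform error to $2$, its largest possible value, for any fixed number of features. Lipschitz densities on an interval already produce this failure for total variation.

The approximations inside $A$ therefore act as a regularizer, and we find the order of the best error over all choices of $A$. We then show that the RKS step is the bottleneck, by replacing it with features that need half as much smoothness.

## Related Work

This work draws on three lines of research.

**Embeddings of divergences.** Fuglede (2005) represented homogeneous Hilbertian metrics by logarithmic spirals. Vedaldi and Zisserman (2012) and Abdullah et al. (2016) used such representations to embed histograms, and Vempati et al. (2010) added an RKS step. Sutherland et al. (2016) treated continuous densities. Our results are consistent with their bound for a fixed pair.

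**Uniform error of random features.** On a compact subset of a Euclidean space, the bounds of Rahimi and Recht (2007) and Sutherland and Schneider (2015) were sharpened by Sriperumbudur and Szabó (2015), who obtained the rate $D^{-1/2}$. Relative error is studied by Chen and Phillips (2017), by Cheng et al. (2023), and on manifolds by Dutta and Dutta (2026). The uniform bounds in this line depend on an ambient or intrinsic dimension, so they do not apply to a Hölder class. Uniform convergence is known to fail on very large sets (Csörgő and Totik 1983). The failure we find occurs on sets of arbitrarily small diameter.

Our new features combine the random products of Kar and Karnick (2012), the Poisson estimator of an exponential (Beskos et al. 2006), and sampling across scales as in multilevel Monte Carlo (Giles 2008).

**Gaussian processes on smooth classes.** White noise indexed by Hölder functions is bounded exactly when $\beta>\ell/2$, and indexed by the regions under their graphs exactly when $\beta>\ell$; see Dudley (1982; 2014). These classical facts explain the location of our thresholds and give the easy half of Theorem 1.

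The critical Lipschitz cases underlie the matching theorems of Ajtai, Komlós and Tusnády (1984) and Leighton and Shor (1989). From that literature we borrow multiscale bump constructions and the ellipsoid argument of Talagrand (2014). To our knowledge, the simultaneous control of all features in Theorem 1, the rates over all preprocessing maps in Theorem 2, and the halved threshold for unbiased features in Theorem 3 are new.

## Embedding Smooth Densities

Fix $\beta,L>0$ and $0<\rho_*<1<\rho^*$. Let $\beta_0$ be the largest integer strictly below $\beta$, and put
$$
[f]_\beta=\max_{|\alpha|=\beta_0}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{\beta-\beta_0}} .
$$
Let $\Sigma$ be the class of periodic densities on $[0,1]^\ell$ with $\rho_*\le p\le\rho^*$ and $[p]_\beta\le L$. The *uniform error* of a random feature map $z$ is
$$
\mathcal E(z)=\sup_{T\subset\Sigma\text{ finite}}\ \mathbb E\max_{p,q\in T}\big|z(p)^{\mathsf T}z(q)-K(p,q)\big| .
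$$
When $z$ is continuous, this is the expected supremum over $\Sigma\times\Sigma$. Constants $c,C>0$, and those implicit in $\asymp$, may depend on $\Sigma$ and $K$ but never on $D$.

### Homogeneous Density Distances

A homogeneous density distance (HDD) has the form
$$
d^2(p,q)=\int_{[0,1]^\ell}\kappa(p(x),q(x))\,dx,\qquad
\kappa(x,y)=\int_0^\infty\big|x^{\frac12+i\lambda}-y^{\frac12+i\lambda}\big|^2d\mu(\lambda),
$$
where $\mu$ has total mass $Z\in(0,\infty)$. We absorb the bandwidth $\sigma$ into $\mu$.

Let $\psi(p)$ be the function $(x,\lambda)\mapsto p(x)^{1/2+i\lambda}$, viewed in $L_2(dx\,d\mu)$ as a real Hilbert space. Then $d(p,q)=\|\psi(p)-\psi(q)\|$ and
$$
K(p,q)=e^{-d^2(p,q)/2}=e^{\langle\psi(p),\psi(q)\rangle-Z}. \tag{1}
$$

We consider two cases.

- **Total variation** ($a=1$). Here $\kappa(x,y)=Z|x-y|$, and $\mu$ is a multiple of a half-Cauchy distribution.
- **Smooth HDDs** ($a=2$). Here $\mu$ has finite moments of all orders. Squared Hellinger distance and Jensen–Shannon divergence are of this kind.

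In the second case $\kappa$ is smooth on $(0,\infty)^2$ and is at least $Z(\sqrt x-\sqrt y)^2$. So in both cases
$$
\kappa(x,y)\asymp|x-y|^a\qquad\text{for }x,y\in[\rho_*/2,\,2\rho^*]. \tag{2}
$$
We write $\theta=a\beta/\ell$.

### Random Kitchen Sinks

Let $D=2m$, and let $A$ map $\Sigma$ into a real Hilbert space. Let $G,G_1,\dots,G_m$ be independent isonormal processes on that space. In finite dimensions this means $G_r(v)=\omega_r^{\mathsf T}v$ with $\omega_r$ standard Gaussian. Define
$$
z_A(p)=m^{-1/2}\big(\sin G_r(A(p)),\ \cos G_r(A(p))\big)_{r\le m}.
$$
These features take values in the torus
$$
\mathbb T_D=\big\{m^{-1/2}(\sin\tau_r,\cos\tau_r)_{r\le m}:\tau\in\mathbb R^m\big\}.
$$

The map $A$ may be random, provided that it is independent of the $G_r$. This covers the embedding of Sutherland et al., with any density estimator, any sample of spiral frequencies, any basis and any integration rule.

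We will also use $A=\psi\circ S_h$. The smoother $S_h$ multiplies the Fourier coefficient of index $\alpha\in\mathbb Z^\ell$ by $\chi(h\alpha)$, where $\chi$ is smooth, real and even, equal to $1$ on $|\xi|\le\frac12$ and to $0$ on $|\xi|\ge1$. Thus $S_hp$ is the mean of a kernel density estimate with a flat-top kernel and bandwidth $h$.

### Poisson Product Features

Our alternative to RKS starts from an expansion into bounded random functions,
$$
\langle\psi(p),\psi(q)\rangle=\sum_t\mathbb E\,\eta_t(p)\eta_t(q),\qquad |\eta_t|\le s_t\ \text{ on }\Sigma. \tag{3}
$$
Each term also has a complexity $\nu_t$. Below, $x$ is uniform on $[0,1]^\ell$.

For total variation, let $F_{ji}$ be the integrals from $0$ of the orthonormal Haar functions on $[0,\rho^*]$, where $j\ge0$ is the level. With independent random signs $\epsilon_i$, put
$$
\eta_j(p)=\sqrt Z\sum_i\epsilon_iF_{ji}(p(x)),\qquad s_j=C2^{-j/2},\qquad \nu_j=C2^{j/\theta}.
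$$

For a smooth HDD, the appendix gives smooth functions $g_i$ with $\langle\psi(p),\psi(q)\rangle=\sum_{i\ge1}\int g_i(p)g_i(q)$. Hellinger needs only $g_1(y)=\sqrt{Zy}$. Let $\Delta_0,\Delta_1,\dots$ be smooth dyadic Littlewood–Paley filters whose real, even multipliers have squares summing to one. Put
$$
\eta_{ij}(p)=\Delta_j(g_i\circ p)(x),\qquad s_{ij}=Ci^{-3}2^{-j\beta},\qquad \nu_{ij}=C2^{j\ell}.
$$

Set $\pi_t=s_t^2+(s_t^4\nu_t)^{1/3}$ if $\theta>\frac12$, and $\pi_t=s_t^2$ otherwise. In every case $\Lambda=\sum_t\pi_t$ is finite.

### Summary and Complexity

One product feature is generated as follows.

1. Draw $N\sim\mathrm{Poisson}(\Lambda)$.
2. Draw independent types $t_1,\dots,t_N$ with probabilities $\pi_t/\Lambda$, and independent copies $\eta^{(k)}$ of $\eta_{t_k}$.
3. Return $f(p)=e^{(\Lambda-Z)/2}\prod_{k\le N}\eta^{(k)}(p)/\sqrt{\pi_{t_k}}$.

The embedding is $z_\Pi=D^{-1/2}(f_1,\dots,f_D)$, with independent $f_r$. Embedding a density takes $\Lambda D$ factors on average. A factor costs one density evaluation for total variation, and one filter evaluation for a smooth HDD.

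## Theory

We first consider RKS features of the exact kernel.

**Theorem 1.**

*(a) If $\theta>1$, then $\mathcal E(z_\psi)\le CD^{-1/2}$.*

*(b) Let $\theta\le1$, and let $p_0\in\Sigma$ satisfy $[p_0]_\beta<L$ and $\rho_*<p_0<\rho^*$. For every even $D$ and every $\delta>0$ there is a finite set $T\subset\Sigma$, with $\|p-p_0\|_\infty\le\delta$ on $T$, that has the following property. With probability at least $1-\delta$, every point of $\mathbb T_D$ is within $\delta$ of $z_\psi(p)$ for some $p\in T$.*

*Consequently, if $\theta\le1$, then $\mathcal E(z_\psi)=2$ for every even $D$. Moreover, $\mathcal E(z_{A_k})\to2$ for fixed $D$ whenever $\|A_k(p)-A_k(q)\|\to d(p,q)$ in probability for each pair $p,q\in\Sigma$.*

In case (b), any continuous predictor built on these features can be moved to nearly any of its values by an arbitrarily small change of the input. We next determine how much a better choice of $A$ can help.

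**Theorem 2.** *For even $D\ge2$,*
$$
\inf_A\mathcal E(z_A)\asymp
\begin{cases}
D^{-1/2}, & \theta>1,\\
D^{-1/2}(\log D)^{1-a/4}, & \theta=1,\ \beta\text{ an integer},\\
D^{-1/2}\log D, & \theta=1,\ \beta\text{ not an integer},\\
D^{-\theta/(1+\theta)}, & \theta<1.
\end{cases}
$$
*The rate is attained by $A=\psi$ if $\theta>1$, and by $A=\psi\circ S_h$ with $h^{-\ell}\asymp D^{1/(1+\theta)}$ otherwise. It is also attained by finite-dimensional maps.*

Finally, changing the last step of the embedding overcomes this barrier.

**Theorem 3.** *The product features are bounded and satisfy $\mathbb E f(p)f(q)=K(p,q)$. For every $\beta>0$, their inner products converge to $K$ uniformly on $\Sigma\times\Sigma$, almost surely. If $\theta>\frac12$, then $\mathcal E(z_\Pi)\le CD^{-1/2}$. Conversely, every feature map $z:\Sigma\to\mathbb R^D$ has $\mathcal E(z)\ge cD^{-\theta}$, so the rate $D^{-1/2}$ is impossible when $\theta<\frac12$.*

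| | Total variation | Hellinger, Jensen–Shannon |
|---|---|---|
| RKS reaches $D^{-1/2}$ exactly when | $\beta>\ell$ | $\beta>\ell/2$ |
| Best RKS error at the threshold | $(\log D)^{3/4}/\sqrt D$ | $\sqrt{\log D/D}$ ($\ell$ even), $\log D/\sqrt D$ ($\ell$ odd) |
| Best RKS error below the threshold | $D^{-\beta/(\beta+\ell)}$ | $D^{-2\beta/(2\beta+\ell)}$ |
| Product features reach $D^{-1/2}$ when | $\beta>\ell/2$ | $\beta>\ell/4$ |

*Table 1: Uniform error over $\beta$-Hölder densities on $[0,1]^\ell$.*

The gap has a simple source. A fine-scale perturbation of squared length $\varepsilon$ moves an RKS phase by about $\sqrt\varepsilon$. Its first-order effect on the inner product vanishes on average, but a maximum over many perturbations picks it up. In (3), each scale is paired only with itself, so a scale of squared size $\varepsilon$ fluctuates by about $\varepsilon$.

All proofs are in the appendix.

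## Discussion

For embeddings of densities, accuracy on each pair and accuracy on the whole class can pull in opposite directions. When $\theta\le1$, making $A$ more faithful removes the bias for each pair but eventually destroys uniform accuracy. The smoothing bandwidth should then be tied to the number of features, even with unlimited data. Product features avoid this conflict.

Our upper bounds assume access to the densities and do not include the error of estimating them from samples. The lower bounds hold in either setting. We have not optimized constants or tested the product features empirically, and we leave open whether the rate $D^{-1/2}$ is attainable at $\theta=\frac12$.

## Appendix

### Proofs

**Setup.** Write $\|f\|_\beta=\|f\|_\infty+[f]_\beta$ and $\hat K(p,q)=z(p)^{\mathsf T}z(q)$. We use three standard facts about periodic Hölder functions.

- **(H1)** A bounded set for $\|\cdot\|_\beta$ is covered by $\exp(Ct^{-\ell/\beta})$ sup-norm balls of radius $t$ (Kolmogorov–Tikhomirov; see Dudley 2014).
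- **(H2)** If $g$ is smooth on $[\rho_*,\rho^*]^2$ and $p,q\in\Sigma$, then $\|g(p,q)\|_\beta\le C\|g\|_{C^{\beta_0+1}}$.
- **(H3)** We have $\|S_hf\|_\beta\le C\|f\|_\beta$, $\ \|f-S_hf\|_\infty\le Ch^\beta\|f\|_\beta$, and $\|\Delta_jf\|_\infty\le C2^{-j\beta}\|f\|_\beta$.

For a subset $U$ of a Hilbert space, let $w(U)$ be the supremum of $\mathbb E\max_{v\in U'}G(v)$ over finite $U'\subset U$. Let $H(t)$ be the logarithm of its covering number at radius $t$. Dudley's bound says that, for any $t_0$-net $\mathcal N\subset U$,
$$
w(U)\le C\int_0^\infty\sqrt{H(t)}\,dt,\qquad w(U)\le w(\mathcal N)+C\int_0^{t_0}\sqrt{H(t)}\,dt .
$$

The Sudakov–Fernique inequality says that if one centered Gaussian process has larger increment variances than another, then it has the larger expected maximum. For these tools, and for symmetrization and contraction, see Ledoux and Talagrand (1991).

**Decomposition.** The following upper bound is routine.

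**Lemma 1.** *For deterministic $A$,*
$$
\mathcal E(z_A)\le\tfrac12\sup_{p,q\in\Sigma}\big|\|A(p)-A(q)\|^2-d^2(p,q)\big|+\frac{8\,w(A(\Sigma))}{\sqrt m}.
$$

*Proof.* We have $\hat K(p,q)=\frac1m\sum_r\cos G_r(A(p)-A(q))$, with mean $\exp(-\|A(p)-A(q)\|^2/2)$. This gives the first term.

For the fluctuation, symmetrize with signs $\epsilon_r$ and apply the contraction principle to $\cos(\cdot)-1$. Each step costs a factor $2$. The process $\sum_r\epsilon_rG_r$ is distributed as $\sqrt m\,G$, and $\mathbb E\max_{p,q}|G(A(p)-A(q))|\le2w(A(\Sigma))$. ∎

By (2) and (H1), the set $\psi(\Sigma)$ has $H(t)\le Ct^{-2/\theta}$. Dudley's integral converges when $\theta>1$, which proves Theorem 1(a).

**Steering the phases.** Let $h_j=256^{-j}$ and $n_j=h_j^{-\ell}$. For levels $j_0\le j_1$, put $J=j_1-j_0+1$ and
$$
\Gamma=\sum_{j=j_0}^{j_1}n_j^{(1-\theta)/2}\times
\begin{cases}
J^{-a/4},&\beta\text{ an integer},\\
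1,&\text{otherwise}.
\end{cases}
$$
Write $\mathbf G(p)=(G_r(\psi(p)))_{r\le m}$. In the next lemma constants may also depend on $p_0$, and only $C_m$ depends on $m$.

**Lemma 2.** *Let $p_0$ be as in Theorem 1(b), let $\theta>0$, and let $j_0\ge C$. There is a finite set $T\subset\Sigma$ containing $p_0$, with*
$$
\log|T|\le2n_{j_1},\qquad \max_{p\in T}\|p-p_0\|_\infty\le Ch_{j_0}^\beta ,
$$
*for which the following holds with probability at least $1-C_me^{-n_{j_0}/128}$. Every $\tau\in\mathbb R^m$ with $|\tau|\le c\Gamma$ is within $Cm^{3/2}n_{j_0}^{-\theta/2}$ of $\mathbf G(p)-\mathbf G(p_0)$ for some $p\in T$.*

*Proof. Step 1: a tree of densities.* Fix a nonzero smooth function $b$, compactly supported in $(0,1)^\ell$, with $\int b=0$. Level $j$ divides $[0,1]^\ell$ into $n_j$ cubes of side $h_j$. For such a cube $Q$ with lowest corner $x_Q$, set $b_Q(x)=h_j^\beta\,b((x-x_Q)/h_j)$. Let $u=c_0J^{-1/2}$ if $\beta$ is an integer and $u=c_0$ otherwise, where $c_0$ is a small constant.

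Start from $T_{j_0-1}=\{p_0\}$. Each $p\in T_{j-1}$ will have a collection of at least $n_j/2$ *allowed* cubes at level $j$. Its children are the functions
$$
p+u\sum_{Q\in S}b_Q,\qquad S\text{ a set of allowed cubes}.
$$
Let $T_j$ be the set of all children, and put $T=T_{j_1}$.

Then $\log|T_j|\le2n_j$, and so $|T_{j-1}|\le e^{n_j/128}$. Every function constructed has integral one and is uniformly within $Ch_{j_0}^\beta$ of $p_0$. It therefore lies between $\rho_*$ and $\rho^*$ when $j_0$ is large.

It remains to choose the allowed cubes so that $f=p-p_0$ satisfies $[f]_\beta\le L-[p_0]_\beta$. Write $f=\sum_if_i$, where $f_i$ is the contribution of level $i$.

If $\beta$ is not an integer, allow every cube. Put $\gamma=\beta-\beta_0\in(0,1)$. For $|\alpha|=\beta_0$,
$$
|\partial^\alpha f(x)-\partial^\alpha f(y)|\le Cu\sum_i\min\{h_i^\gamma,\ |x-y|h_i^{\gamma-1}\}\le Cc_0|x-y|^\gamma ,
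$$
which suffices for small $c_0$.

If $\beta$ is an integer, put $Mf=\max_{|\alpha|=\beta}|\partial^\alpha f|$. It suffices to keep $Mf\le L_0$, where $L_0=(L-[p_0]_\beta)/\sqrt\ell$. Allow $Q$ when $\sup_QMf\le L_0/2$. Adding $ub_Q$ changes $Mf$ only on $Q$, and by at most $Cc_0\le L_0/2$. So the bound is preserved.

We check that at least half the cubes are allowed. For $|\alpha|=\beta$, the function $\partial^\alpha f_i$ is bounded by $Cu$, is $Cu/h_i$-Lipschitz, and has integral zero on each cube of level $i$. Hence
$$
\Big|\int\partial^\alpha f_i\,\partial^\alpha f_{i'}\Big|\le Cu^2\,256^{-|i-i'|},
\qquad\text{so}\qquad \int(Mf)^2\le Cu^2J=Cc_0^2 .
$$
For $p\in T_{j-1}$, the oscillation of $Mf$ on a cube of level $j$ is at most $Cu\sum_{i<j}h_j/h_i\le L_0/4$. Thus $Mf>L_0/4$ throughout every disallowed cube. By Chebyshev's inequality, these cubes have total volume at most $Cc_0^2/L_0^2$, which is at most $\frac12$ for small $c_0$.

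*Step 2: one level.* Fix $p\in T_{j-1}$. For each allowed cube, put $\xi_Q=\mathbf G(p+ub_Q)-\mathbf G(p)$. The map $\psi$ acts pointwise and the cubes are disjoint. So the $\xi_Q$ are independent, and the child indexed by $S$ has phase $\mathbf G(p)+\sum_{Q\in S}\xi_Q$. By (2),
$$
\xi_Q\sim\mathcal N(0,v_QI_m),\qquad v_Q\asymp v:=u^an_j^{-1-\theta}.
$$

For a fixed unit vector $y$, each $\langle\xi_Q,y\rangle$ exceeds $\sqrt{v_Q}/2$ with probability at least $\frac14$. By Hoeffding's inequality, at least $n_j/16$ of them do so, except with probability $e^{-n_j/64}$. In that case $\sum_Q\langle\xi_Q,y\rangle_+\ge cn_j\sqrt v$.

A $\chi^2$ tail bound also gives, except with probability $e^{-n_j}$,
$$
\sum_Q|\xi_Q|^2\le Cmn_jv. \tag{4}
$$
Under (4), the function $y\mapsto\sum_Q\langle\xi_Q,y\rangle_+$ is $C\sqrt m\,n_j\sqrt v$-Lipschitz. Take a union bound over a $c/\sqrt m$-net of the unit sphere. Except with probability $C_me^{-n_j/64}$, both (4) and the following hold:
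$$
\sum_Q\langle\xi_Q,y\rangle_+\ge r_j:=c\,u^{a/2}n_j^{(1-\theta)/2}\qquad\text{for all unit }y .
$$

The left side is the support function of the convex set $\{\sum_Qc_Q\xi_Q:0\le c_Q\le1\}$. That set therefore contains the ball of radius $r_j$ about the origin.

Each point of this ball has a representation with at most $m$ fractional coefficients $c_Q$: take an extreme point of its polytope of representations. Rounding those coefficients gives a subset sum, and by (4) the rounding error is at most
$$
m\max_Q|\xi_Q|\le Cm^{3/2}n_j^{-\theta/2}.
$$

*Step 3: all levels.* Since $|T_{j-1}|\le e^{n_j/128}$, the conclusion of Step 2 holds for every $j$ and every $p\in T_{j-1}$ at once, except with probability $C_me^{-n_{j_0}/128}$. On this event we may choose children adaptively.

We have $\sum_jr_j\ge c\Gamma$. Given $|\tau|\le c\Gamma$, write $\tau=\sum_j\tau_j$ with $|\tau_j|\le r_j$. At level $j$, choose a child whose increment is within $Cm^{3/2}n_j^{-\theta/2}$ of $\tau_j$. These errors form a geometric series, which gives the claim. ∎

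**Failure of the exact features.** We prove Theorem 1(b). Given $m$ and $\delta$, choose $j_0$ so that the perturbation size, the failure probability and the steering error in Lemma 2 are all at most $\delta$.

If $\theta\le1$, then $\Gamma\ge J^{1-a/4}$, which tends to infinity with $j_1$. Once $c\Gamma\ge\pi\sqrt m$, the ball in Lemma 2 contains $[-\pi,\pi]^m$. The map from phases to $\mathbb T_D$ is $1$-Lipschitz and $2\pi$-periodic in each coordinate. So $z_\psi(T)$ is $\delta$-dense in $\mathbb T_D$.

In particular, some $p\in T$ has $z_\psi(p)$ within $\delta$ of $-z_\psi(p_0)$. Then $\hat K(p,p_0)\le-1+\delta$, while $K(p,p_0)\ge1-C\delta^a$. Letting $\delta\to0$ gives $\mathcal E(z_\psi)=2$.

For a fixed finite $T$, the expected maximal error of $z_A$ is a bounded continuous function of the pairwise distances in $A(T)$. This gives the statement about $A_k$.

**Lower bound for every preprocessing map.** Let $p_0\equiv1$, and fix $q_0\in\Sigma$ different from $p_0$. The finite sets used below depend only on $D$, so we may condition on $A$ and treat it as deterministic.

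Given a finite $T\subset\Sigma$ containing $p_0$, let $\varepsilon$ be the expected maximum of $|\hat K-K|$ over pairs from $T\cup\{q_0\}$. Jensen's inequality gives $|\mathbb E\hat K-K|\le\varepsilon$ on those pairs, and $K$ is bounded below. So if $\varepsilon$ is less than a small constant $\varepsilon_0$, then
$$
\big|\|A(p)-A(q)\|^2-d^2(p,q)\big|\le C\varepsilon\qquad\text{on }T\cup\{q_0\}. \tag{5}
$$
In particular, $y=A(p_0)-A(q_0)$ has norm $\asymp1$.

**Lemma 3.** *Suppose that $\varepsilon\le\varepsilon_0$ and $1\le\log|T|\le Cm$. Put $R^2=\max_{p\in T}d^2(p,p_0)+C\varepsilon$. Then*
$$
\sqrt m\,\varepsilon\ \ge\ c\,w(\psi(T))-C\sqrt{\varepsilon\log|T|}-CR-CR^2\sqrt{\log|T|}.
$$

*Proof.* Put $x_p=A(p)-A(p_0)$. By (5), $\|x_p\|\le R$. Taylor's theorem gives
$$
\hat K(p,q_0)-\hat K(p_0,q_0)=-\frac1m\sum_r\sin(G_r(y))\,G_r(x_p)+\frac1m\sum_rE_r(p),
$$
where $|E_r(p)|\le G_r(x_p)^2/2$. Subtract the mean from each of the three terms, and consider its expected maximal absolute value over $p\in T$.

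For the left side, this is at most $4\varepsilon$.

The $E_r(p)$ are independent in $r$, with subexponential norm at most $CR^2$. By Bernstein's inequality and a union bound, the remainder contributes at most $CR^2\sqrt{\log|T|/m}$.

For the linear term, let $x_p^\perp$ be the component of $x_p$ orthogonal to $y$, and condition on $(G_r(y))_r$. The part involving $x_p^\perp$ is then a symmetric process, and the rest is fixed. Dropping the rest cannot increase the expected maximal absolute value.

What remains is distributed as $(\varsigma/m)\,G(x_p^\perp)$, where $\varsigma^2=\sum_r\sin^2G_r(y)$. Since $\varsigma\le\sqrt m$ and $\|y\|\asymp1$, we have $\mathbb E\varsigma\ge\mathbb E\varsigma^2/\sqrt m\ge c\sqrt m$. So the linear term contributes at least
$$
\frac c{\sqrt m}\,\mathbb E\max_p|G(x_p^\perp)|\ \ge\ \frac c{\sqrt m}\Big(\mathbb E\max_pG(x_p)-R\Big).
$$

Finally, let $\zeta_p$ be independent standard Gaussians. By (5), the process $G(x_p)+\sqrt{C\varepsilon}\,\zeta_p$ has increment variances at least $d^2$. Sudakov–Fernique gives
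$$
\mathbb E\max_pG(x_p)\ge w(\psi(T))-C\sqrt{\varepsilon\log|T|}.
$$
Combining these bounds proves the lemma. ∎

We now prove the lower bounds of Theorem 2.

*All $\theta$.* Take $T=\{p_0\}$. If $\varepsilon\le\varepsilon_0$, then $\hat K(p_0,q_0)$ is an average of $m$ bounded independent variables with variance $(1-e^{-\|y\|^2})^2/2\ge c$. Comparing second and fourth moments gives $\mathbb E|\hat K-\mathbb E\hat K|\ge c/\sqrt m$. Hence $\varepsilon\ge c/\sqrt m$.

This settles $\theta>1$. It also settles bounded $D$ in the other cases, so assume from now on that $D$ is large. Lemma 2, applied with a single Gaussian process, shows that its set $T$ satisfies $w(\psi(T))\ge c\Gamma$ whenever $j_0$ and $\Gamma$ are large.

*The case $\theta<1$.* Use one level, with $n=n_{j_0}\asymp m^{1/(1+\theta)}$ cubes. Then
$$
w(\psi(T))\ge cn^{(1-\theta)/2},\qquad\log|T|\le2n,\qquad \max_Td^2(p,p_0)\le Cn^{-\theta}.
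$$
Suppose that $\varepsilon\le c'n^{-\theta}$ for a small constant $c'$. The first subtracted term in Lemma 3 is then at most a quarter of the main term. The other two are $O(n^{-\theta/2})$ and $O(n^{1/2-\theta})$, which are of smaller order. Thus $\varepsilon\ge cn^{(1-\theta)/2}/\sqrt m\asymp n^{-\theta}$. Whether or not the supposition holds, we obtain $\varepsilon\ge cm^{-\theta/(1+\theta)}$.

*The case $\theta=1$.* Use all levels with $m^{1/8}\le n_j\le m^{1/4}$, so that $J\asymp\log m$. We may assume $\varepsilon\le m^{-1/4}$, since otherwise the claim holds already. Then $\log|T|\le2m^{1/4}$ and $R^2\le Cm^{-1/8}$, so all three subtracted terms in Lemma 3 are bounded. Hence $\sqrt m\,\varepsilon\ge c\Gamma$. Here $\Gamma=J^{1-a/4}$ if $\beta$ is an integer, and $\Gamma=J$ otherwise.

**Smoothing error.** For the upper bounds of Theorem 2, let $\theta\le1$, $A=\psi\circ S_h$ and $n=h^{-\ell}$. Take $h$ small enough that $S_hp\in[\rho_*/2,2\rho^*]$ for all $p\in\Sigma$. We claim that
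$$
|d^2(S_hp,S_hq)-d^2(p,q)|\le Ch^{a\beta}=Cn^{-\theta}. \tag{6}
$$
For total variation, this follows from (H3) and the triangle inequality.

For a smooth HDD, expand $\kappa$ around $(p(x),q(x))$. The second-order terms are $O(h^{2\beta})$. One first-order term is $\int F\,(S_hp-p)$, where $F=\partial_1\kappa(p,q)$, and $\|F\|_\beta\le C$ by (H2). The functions $S_{2h}F$ and $S_hp-p$ have disjoint Fourier supports, so
$$
\int F\,(S_hp-p)=\int(F-S_{2h}F)(S_hp-p)=O(h^{2\beta}).
$$
The other first-order term is bounded in the same way.

**Width after smoothing.** The set $S_h\Sigma$ is bounded in $\|\cdot\|_\beta$ and lies in a space of dimension at most $Cn$. Put $t_0=n^{-\theta/2}$.

For $t\ge t_0$, (H1) and (2) give $H(t)\le Ct^{-2/\theta}$ for $A(\Sigma)$. For $t<t_0$, first cover $S_h\Sigma$ at sup-norm radius $h^\beta$, and then cover each ball by a volume argument. This gives $H(t)\le Cn\log(Ct_0/t)$. Dudley's bound yields
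$$
w(A(\Sigma))\le Cn^{(1-\theta)/2}\quad(\theta<1),\qquad w(A(\Sigma))\le C\log n\quad(\theta=1). \tag{7}
$$

When $\theta=1$ and $\beta$ is an integer, we improve (7) by Talagrand's argument for the matching theorems. It rests on the following result.

*Ellipsoid theorem (Talagrand 2014, Chapter 4).* Let $\alpha\ge1$, and consider an ellipsoid in Hilbert space whose $i$-th semi-axis is at most $Bi^{-1/\alpha}$. It has nested partitions $\mathcal A_k$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that every point $v$ satisfies
$$
\sum_k\big(2^{k/\alpha}\delta_k(v)\big)^2\le C_\alpha B^2 .
$$
Here $\delta_k(v)$ is the diameter of the cell of $\mathcal A_k$ containing $v$.

The derivatives of order $\beta$ of $S_hp$ are bounded. So $S_h\Sigma-1$ lies in an $L_2$ ellipsoid with semi-axes $Ci^{-\beta/\ell}=Ci^{-1/a}$, and the theorem applies with $\alpha=a$. By (2) and Jensen's inequality, $d(p,q)\le C\|p-q\|_2^{a/2}$.

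Let $\mathcal N$ be a $t_0$-net of $S_h\Sigma$ for $d$, with $\log|\mathcal N|\le Cn$. Restrict the partitions to $\mathcal N$, and replace them by singletons from an index $k_0\le C\log n$ onward. The generic chaining bound and Hölder's inequality give
$$
w(\psi(\mathcal N))\le C\max_{v\in\mathcal N}\sum_{k<k_0}\big(2^{k/a}\delta_k(v)\big)^{a/2}\le Ck_0^{1-a/4}.
$$
The part of Dudley's integral below $t_0$ is at most $Ct_0\sqrt n=C$. Therefore
$$
w(A(\Sigma))\le C(\log n)^{1-a/4}. \tag{8}
$$

Insert (6), (7) and (8) into Lemma 1 with $n\asymp D^{1/(1+\theta)}$. Together with Theorem 1(a), this gives all the upper bounds.

In each case $A(\Sigma)$ is relatively compact. An orthogonal projection of large finite rank therefore changes its distances by arbitrarily little, and it cannot increase the width. So finite-dimensional maps attain the same rates. This completes Theorem 2.

**The multiscale expansions.** We verify (3). When $\theta>\frac12$, we also verify the following bound, for any fixed realizations $\eta^{(1)},\eta^{(2)},\dots$ of $\eta_t$ and any finite vector of weights $(b_k)$:
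$$
\mathbb E\sup_{p\in\Sigma}\sum_kb_k\zeta_k\,\eta^{(k)}(p)\le s_t\sqrt{\nu_t}\,|b|. \tag{9}
$$
The $\zeta_k$ are independent standard Gaussians.

For total variation, $\langle\psi(p),\psi(q)\rangle=Z\int\min(p,q)$. Parseval's identity gives $\min(y,y')=\sum_{j,i}F_{ji}(y)F_{ji}(y')$, and (3) follows. Within level $j$, the $F_{ji}$ are nonzero on disjoint intervals, are bounded by $C2^{-j/2}$, and are $C2^{j/2}$-Lipschitz.

The process in (9) thus has increments of standard deviation at most $C|b|\min\{2^{-j/2},\,2^{j/2}\|p-q\|_\infty\}$. Since $\theta=\beta/\ell>\frac12$, (H1) and Dudley's bound give
$$
C|b|\int_0^{C2^{-j/2}}(2^{-j/2}t)^{-1/(2\theta)}\,dt\le C|b|\,2^{-j/2}\,2^{j/(2\theta)} .
$$
This is (9).

For a smooth HDD, the curve $\Psi(y)=(\lambda\mapsto y^{1/2+i\lambda})$ is smooth with values in $L_2(\mu)$. Extend it from $[\rho_*,\rho^*]$ to a smooth periodic curve, and expand it as $\sum_{k\ge1}c_k\varphi_k(y)$ in real trigonometric functions. The norms $\|c_k\|$ decay faster than any power of $k$.

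Gram–Schmidt gives vectors $e_i$, orthonormal or zero, with $c_k\in\operatorname{span}(e_1,\dots,e_k)$. Put
$$
g_i(y)=\langle\Psi(y),e_i\rangle=\sum_{k\ge i}\langle c_k,e_i\rangle\varphi_k(y).
$$
Then $\langle\Psi(y),\Psi(y')\rangle=\sum_ig_i(y)g_i(y')$ and $\|g_i\|_{C^{\beta_0+1}}\le Ci^{-3}$. Parseval's identity, (H2) and (H3) now give (3).

For (9), note that $\Delta_j$ has rank at most $\nu_{ij}$. The vectors $(b_k\eta^{(k)}(p))_k$ therefore lie in a subspace of that dimension, and they have norm at most $s_{ij}|b|$. Projecting $(\zeta_k)$ onto this subspace proves (9).

The quantity $(s_t^4\nu_t)^{1/3}$ is of order $2^{-j(2-1/\theta)/3}$ for total variation and $i^{-4}2^{-j(4\beta-\ell)/3}$ for a smooth HDD. Both are summable when $\theta>\frac12$.

**Error of the product features.** Since $\pi_t\ge s_t^2$, each factor of $f$ lies in $[-1,1]$, so $f$ is bounded. By (3), the product of a factor's values at $p$ and $q$ has mean $\langle\psi(p),\psi(q)\rangle/\Lambda$. The Poisson generating function and (1) then give $\mathbb Ef(p)f(q)=K(p,q)$.

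Each $f$ is continuous on $\Sigma$, which is compact in the sup norm. Almost sure uniform convergence follows from the strong law of large numbers in the separable Banach space $C(\Sigma\times\Sigma)$.

Now let $\theta>\frac12$. The maximum of $|\hat K-K|$ is at most its value at one fixed pair plus the range of $\hat K-K$. Symmetrization and the comparison of signs with Gaussians therefore give
$$
\mathcal E(z_\Pi)\le\frac C{\sqrt D}+\frac CD\,\mathbb E\sup_{p,q}\sum_{r\le D}\zeta_rf_r(p)f_r(q). \tag{10}
$$

Condition on the features. Let $f_r$ have $N_r$ factors $\eta^{(rk)}$, of types $t_{rk}$. A product of $N_r$ numbers in $[-1,1]$ is a $\sqrt{N_r}$-Lipschitz function of those numbers. Up to the constant factor $e^{\Lambda-Z}$, the process in (10) thus has increment variances no larger than those of
$$
\sum_{r,k}\sqrt{2N_r}\,\frac{s_{t_{rk}}}{\pi_{t_{rk}}}\Big(\zeta_{rk}\,\eta^{(rk)}(p)+\zeta'_{rk}\,\eta^{(rk)}(q)\Big),
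$$
where the $\zeta_{rk}$ and $\zeta'_{rk}$ are independent standard Gaussians.

Apply Sudakov–Fernique, group the terms by type, and use (9). The weights $\sqrt{2N_r}$ belonging to type $t$ have expected squared norm
$$
2D\,\mathbb E[N^2]\,\pi_t/\Lambda=2D(\Lambda+1)\pi_t .
$$
So the expectation in (10) is at most
$$
C\sqrt D\sum_ts_t^2\sqrt{\nu_t/\pi_t}\ \le\ C\sqrt D\sum_t(s_t^4\nu_t)^{1/3}\ \le\ C\sqrt D .
$$
Hence $\mathcal E(z_\Pi)\le CD^{-1/2}$.

**Lower bound for every feature map.** We use a volume argument that is standard for approximate rank (see Alon 2009). Take the construction of Lemma 2 with $p_0\equiv1$ and one level of $n$ cubes, all of which are allowed.

By the Varshamov–Gilbert bound, there are at least $2^{n/8}$ sets $S$ of cubes whose pairwise symmetric differences have size at least $n/8$. By (2), the corresponding densities satisfy
$$
c_1n^{-\theta}\le1-K(p_S,p_{S'})\le C_1n^{-\theta}\qquad(S\ne S').
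$$

Suppose that some realization of $z:\Sigma\to\mathbb R^D$ has error at most $c_1n^{-\theta}/4$ on this family. The rows of the matrix $(z(p_S)^{\mathsf T}z(p_{S'})-1)_{S,S'}$ lie in a space of dimension at most $D+1$. They have sup norm at most $2C_1n^{-\theta}$, and comparing diagonal with off-diagonal entries shows that they are pairwise at least $c_1n^{-\theta}/2$ apart.

Comparing volumes gives $2^{n/8}\le(1+8C_1/c_1)^{D+1}$. This is false at a suitable level with $n\asymp D$. Every realization therefore has error at least $cD^{-\theta}$, which completes Theorem 3. ∎
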